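\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ps}{p_{\mathrm{succ}}}
\allowdisplaybreaks
\numberwithin{equation}{section}

\begin{document}

\title{Strong converse for reading environment-parametrized memory cells: An elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantum reading, a message is stored as a sequence of quantum channels and is retrieved by probing them, possibly adaptively. Das and Wilde showed that, for an environment-parametrized memory cell with a finite alphabet, the Holevo capacity of the environment states is a strong converse rate. We give a self-contained proof of this theorem from H\"older's inequality for sums of numbers and a scalar estimate on the exponential function. It uses no data-processing inequality, typical subspaces, minimax formula, or limit of R\'enyi quantities. It yields an explicit exponential bound at every blocklength, for an environment of any dimension, finite or infinite. For finite alphabets and finite-dimensional environments, we also give short proofs of the accompanying sandwiched R\'enyi and second-order bounds. The latter has a logarithmic remainder unless the dispersion vanishes and the error exceeds one half, an exception known to be necessary.
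\end{abstract}

\section{Introduction}

A capacity is most informative when it is a sharp threshold, so that tolerating a large error does not allow a higher rate. A statement of this kind is called a strong converse. Here we consider the strong converse for reading classical data from a memory with a quantum device.

The storage of messages in quantum operations goes back to \cite{BRV00}, and it was developed as quantum reading in \cite{Pir11,PLG11}. Das and Wilde \cite{DW19} defined the reading capacity so as to allow arbitrary processing between successive probes. Their main theorem \cite[Theorem~1]{DW19} concerns memory cells whose channels differ only in the state $\theta^x$ of an environment, with $x$ in a finite alphabet $\mc{X}$. It states that
\begin{equation}
\chi=\max_{p}I(X;E)_\theta
\end{equation}
is a strong converse rate. They first observe that the reader is in effect measuring the environment states. The remaining work is a strong converse for a classical--quantum channel, which they take either from the second-order theorem of \cite{TT15} or from the sandwiched R\'enyi analysis of \cite{WWY14}.

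Several other proofs of that strong converse are available. Winter \cite{Win99} uses typical projectors and the gentle measurement lemma. Ogawa and Nagaoka \cite{ON99} use operator monotonicity and concavity of fractional powers, optimality conditions for a trace functional, and a derivative of that functional. The shortest route known to us is Nagaoka's \cite{Nag01}, which rests on three results:
\begin{enumerate}
\item the data-processing inequality for a quantum R\'enyi divergence;
\item the minimax formula $\chi=\min_\sigma\max_x D(\theta^x\Vert\sigma)$;
\item the convergence of the R\'enyi divergence to the relative entropy.
\end{enumerate}
Cheng and Gao \cite{CG24} replace the first by a variational formula, obtained from the noncommutative H\"older inequality, and then appeal to known properties of the sandwiched R\'enyi capacity. There is also a proof by reverse hypercontractivity \cite{BDR20}, and strong converses for general quantum channels have recently been obtained with further machinery \cite{CT26,BT26}.

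In this paper we keep the outline of Nagaoka's argument and dispense with all three results. In place of the first, we apply the ordinary H\"older inequality to the matrix elements of the decoder. In place of the other two, we compare a codeword of empirical distribution $p$ with copies of its own average state $\bar\theta_p$, and we use only the obvious relation $p(x)\theta^x\leq\bar\theta_p$. Each occurrence of the letter $x$ then incurs an error proportional to $1/p(x)$. Since $x$ occurs $np(x)$ times, the dependence on $p$ cancels. For $n$ calls at rate $R$, the result is
\begin{equation}\label{eq:main}
\ps\leq\exp\!\left(-\frac{ns}{1+s}\Big[R-\chi-s(|\mc{X}|-1)\Big]\right),\qquad 0<s<1 .
\end{equation}
Neither the dimension of the environment nor the spectra of its states enter the correction term. In contrast to \cite{ON99,WWY14,TT15}, we therefore need not assume that the environment is finite-dimensional.

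Several ingredients are borrowed. The expansion of a test in two eigenbases is due to Nussbaum and Szko{\l}a \cite{NS09}, and it underlies the converse bounds in \cite{Li14,CL26,BHLSS26}. Sorting codewords by type goes back to Wolfowitz \cite{Wol57}. The closest recent work is \cite{BHLSS26}, which combines threshold bounds on the Nussbaum--Szko{\l}a variable with the same type-dependent reference states to obtain refined asymptotics in finite dimension. Our scalar estimate is a variant of one used by Tomamichel, Colbeck, and Renner \cite{TCR09}. The inequality in Lemma~\ref{lem:holder} is essentially Nagaoka's. What we contribute is its scalar proof, together with the cancellation just described, which leads directly to \eqref{eq:main}.

The paper proceeds as follows. Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} proves the main theorem, and nothing after it is needed for that purpose. Section~\ref{sec:further} treats certain infinite alphabets, which include the thermal cell with bounded noise. It also proves the two quantitative bounds \cite[Propositions~3 and~4]{DW19} from which Das and Wilde deduce their theorem. We conclude in Section~\ref{sec:conclusion}.

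\section{Preliminaries}\label{sec:prelim}

Hilbert spaces are separable and may be infinite-dimensional unless we say otherwise. Logarithms are natural, so that rates are measured in nats.

\subsection{States and relative entropy}

Let $\rho$ and $\sigma$ be states with $\supp\rho\subseteq\supp\sigma$. Write their spectral decompositions, with zero eigenvalues omitted, as
\begin{equation}\label{eq:spectral}
\rho=\sum_a\lambda_a|u_a\rangle\langle u_a|,\qquad
\sigma=\sum_b\mu_b|v_b\rangle\langle v_b| .
\end{equation}
Following \cite{NS09}, let $Z$ be the random variable that takes the value $\ln(\lambda_a/\mu_b)$ with probability $\lambda_a|\langle u_a|v_b\rangle|^2$. Bessel's inequality gives
\begin{equation}\label{eq:negmoment}
\E e^{-Z}=\sum_{a,b}\mu_b|\langle u_a|v_b\rangle|^2\leq1 .
\end{equation}
The mean of $Z$ is the relative entropy $D(\rho\Vert\sigma)=\Tr\{\rho[\ln\rho-\ln\sigma]\}$, and its variance is the relative entropy variance $V(\rho\Vert\sigma)$. For $s\in(0,1)$, set
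\begin{equation}
Q_s(\rho\Vert\sigma):=\E e^{sZ}=\sum_{a,b}\lambda_a^{1+s}\mu_b^{-s}|\langle u_a|v_b\rangle|^2 .
\end{equation}
For tensor-product states, $Z$ is a sum of independent variables, one for each factor. Hence $Q_s$ is multiplicative.

We need one fact about the operator order. For a vector $u$, a number $t>0$, and a positive operator $\sigma$ written as in \eqref{eq:spectral},
\begin{equation}\label{eq:order}
t|u\rangle\langle u|\leq\sigma\quad\Longrightarrow\quad t\sum_b\mu_b^{-1}|\langle u|v_b\rangle|^2\leq1 .
\end{equation}
To see this, let $S$ be a finite partial sum of the series, and put $|w\rangle=\sum_b\mu_b^{-1}\langle v_b|u\rangle|v_b\rangle$ with the same range of $b$. Evaluating the hypothesis on $w$ gives $tS^2\leq S$.

\subsection{Holevo information}

Given states $\{\theta^x\}_{x\in\mc{X}}$ of a system $E$ and a finitely supported distribution $p$, let
\begin{equation}
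\bar\theta_p:=\sum_xp(x)\theta^x,\qquad
I(p):=\sum_{x:\,p(x)>0}p(x)D(\theta^x\Vert\bar\theta_p),\qquad
\chi:=\sup_pI(p).
\end{equation}
Thus $I(p)$ is the mutual information $I(X;E)_\theta$ of the state $\theta_{XE}=\sum_xp(x)|x\rangle\langle x|\otimes\theta^x$.

\section{Environment-parametrized memory cells and reading protocols}\label{sec:model}

We recall the definitions of \cite{DW19}. As in that work, the alphabet $\mc{X}$ is finite. We depart from this only in Section~\ref{sec:infinite}.

\begin{definition}[Environment-parametrized memory cell]
A family of channels $\mc{E}_{\mc{X}}=\{\mc{E}^x_{B'\to B}\}_{x\in\mc{X}}$ is an environment-parametrized memory cell with environment states $\{\theta^x\}_{x\in\mc{X}}$ if a single channel $\mc{F}_{B'E\to B}$ satisfies $\mc{E}^x(\rho)=\mc{F}(\rho\otimes\theta^x)$ for all $x$ and $\rho$.
\end{definition}

\begin{definition}[Reading protocol]
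A protocol with $n$ calls assigns a codeword $x_1(m)\cdots x_n(m)$ to each of $M$ equally likely messages $m$. The reader calls the channels $\mc{E}^{x_1(m)},\ldots,\mc{E}^{x_n(m)}$ in turn. He may prepare any initial state, keep a quantum memory, and apply any channel between calls. He then measures to guess $m$. The rate is $R=\frac1n\ln M$, and $\ps$ is the average probability of a correct guess. It is an $(n,R,\varepsilon)$ protocol if $\ps\geq1-\varepsilon$.
\end{definition}

\begin{definition}[Strong converse reading capacity]
The capacity $\widetilde{\mc{C}}(\mc{E}_{\mc{X}})$ is the infimum of those $R$ such that, for all $\varepsilon\in[0,1)$ and $\delta>0$, no $(n,R+\delta,\varepsilon)$ protocol exists once $n$ is large enough.
\end{definition}

Adaptivity is removed by the usual simulation argument \cite{BDSW96,DM14,DW19}. Replace the $i$th call by $\mc{F}$, acting on a system $E_i$ prepared in the state $\theta^{x_i(m)}$. The initial state, the $n$ copies of $\mc{F}$, the intermediate channels, and the final measurement are all independent of $m$. Their composition is therefore a single POVM $\{\Gamma_m\}_m$ on $E_1\cdots E_n$, and
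\begin{equation}\label{eq:reduction}
\ps=\frac1M\sum_{m}\Tr\{\Gamma_m\rho_m\},\qquad
\rho_m:=\bigotimes_{i=1}^n\theta^{x_i(m)} .
\end{equation}

\section{Strong converse bound on the reading capacity}\label{sec:main}

The proof consists of one estimate for the whole code and one for a single letter.

\begin{lemma}\label{lem:holder}
Let $s\in(0,1)$, and let $\ps$ be as in \eqref{eq:reduction}. Suppose that $\sigma_1,\ldots,\sigma_M$ are states with $\supp\rho_m\subseteq\supp\sigma_m$ and $Q_s(\rho_m\Vert\sigma_m)\leq Q$ for all $m$, and that $\sum_m\Tr\{\Gamma_m\sigma_m\}\leq N$. Then
\begin{equation}
\ps^{1+s}\leq(N/M)^s\,Q .
\end{equation}
\end{lemma}

\begin{proof}
Decompose $\rho_m$ and $\sigma_m$ as in \eqref{eq:spectral}, suppressing the index $m$. Put $t_{ab}=|\langle u_a|\Gamma_m|v_b\rangle|$ and $c_{ab}=|\langle v_b|u_a\rangle|$. Expanding $|u_a\rangle$ in the vectors $|v_b\rangle$ gives the first of the following relations. The other two follow from Bessel's inequality and $\Gamma_m^2\leq\Gamma_m$:
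\begin{equation}\label{eq:three}
\Tr\{\Gamma_m\rho_m\}\leq\sum_{a,b}\lambda_at_{ab}c_{ab},\qquad
\sum_{a,b}\lambda_at_{ab}^2\leq\Tr\{\Gamma_m\rho_m\},\qquad
\sum_{a,b}\mu_bt_{ab}^2\leq\Tr\{\Gamma_m\sigma_m\}.
\end{equation}
Now factor
\begin{equation}
\lambda_at_{ab}c_{ab}=
\big(\lambda_at_{ab}^2\big)^{\frac{1-s}{2}}
\big(\mu_bt_{ab}^2\big)^{\frac s2}
\big(\lambda_a^{1+s}\mu_b^{-s}c_{ab}^2\big)^{\frac12}.
\end{equation}
The three exponents add up to one. H\"older's inequality for the sum over $(m,a,b)$ thus gives
\begin{equation}
M\ps\leq(M\ps)^{\frac{1-s}{2}}\,N^{\frac s2}\,(MQ)^{\frac12},
\end{equation}
which rearranges to the claim.
\end{proof}

\begin{lemma}\label{lem:letter}
If two states satisfy $c\rho\leq\sigma$ for some $c>0$, then for all $s\in(0,1)$,
\begin{equation}
\ln Q_s(\rho\Vert\sigma)\leq sD(\rho\Vert\sigma)+s^2\left(1/c-1\right).
\end{equation}
\end{lemma}

\begin{proof}
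Since $c\lambda_a|u_a\rangle\langle u_a|\leq\sigma$, relation \eqref{eq:order} gives
\begin{equation}\label{eq:posmoment}
\E e^Z=\sum_a\lambda_a^2\sum_b\mu_b^{-1}|\langle u_a|v_b\rangle|^2\leq\sum_a\lambda_a/c=1/c .
\end{equation}
For every real $y$,
\begin{equation}
e^{sy}-1-sy\leq e^{sy}+e^{-sy}-2\leq s^2\left(e^y+e^{-y}-2\right).
\end{equation}
The first inequality is $1-sy\leq e^{-sy}$, and the second holds term by term in the power series. Set $y=Z$ and take expectations. By \eqref{eq:negmoment} and \eqref{eq:posmoment}, we get $Q_s-1\leq sD+s^2(1/c-1)$. Finally, $\ln Q_s\leq Q_s-1$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mc{E}_{\mc{X}}$ be an environment-parametrized memory cell with a finite alphabet and an environment of finite or infinite dimension. Every reading protocol with $n$ calls and rate $R$ satisfies \eqref{eq:main} for all $s\in(0,1)$. In particular,
\begin{equation}
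\widetilde{\mc{C}}(\mc{E}_{\mc{X}})\leq\chi=\sup_pI(X;E)_\theta .
\end{equation}
\end{theorem}

\begin{proof}
Let $p_m$ be the type of the $m$th codeword, so that the letter $x$ occurs in it $np_m(x)$ times. Choose $\sigma_m=\bar\theta_{p_m}^{\otimes n}$. The messages of any one type contribute at most one to $\sum_m\Tr\{\Gamma_m\sigma_m\}$, because they share the same state $\sigma_m$. We may therefore take $N=(n+1)^{|\mc{X}|}$, which bounds the number of types.

Since $p_m(x)\theta^x\leq\bar\theta_{p_m}$, Lemma~\ref{lem:letter} and the multiplicativity of $Q_s$ give
\begin{align}
\ln Q_s(\rho_m\Vert\sigma_m)
&\leq\sum_{x:\,p_m(x)>0}np_m(x)\left[sD(\theta^x\Vert\bar\theta_{p_m})+s^2\left(\frac1{p_m(x)}-1\right)\right]\\
&\leq ns\big[\chi+s(|\mc{X}|-1)\big].
\end{align}
By Lemma~\ref{lem:holder},
\begin{equation}\label{eq:prefactor}
\ps^{1+s}\leq(n+1)^{s|\mc{X}|}\exp\!\Big(-ns\big[R-\chi-s(|\mc{X}|-1)\big]\Big).
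\end{equation}
If $R>\chi$, the bracket is positive for small $s$, and the right-hand side tends to zero as $n\to\infty$. This proves $\widetilde{\mc{C}}(\mc{E}_{\mc{X}})\leq\chi$.

The standard tensor-power trick removes the prefactor. Running the protocol $\ell$ times on independent messages gives a protocol with $\ell n$ calls, rate $R$, and success probability $\ps^\ell$. Apply \eqref{eq:prefactor} to it, take the $\ell$th root, and let $\ell\to\infty$ to obtain \eqref{eq:main}.
\end{proof}

\section{Further converse bounds}\label{sec:further}

Other choices of the reference states $\sigma_m$ give further bounds. In this section we also use Donald's identity \cite{Don87}: for any state $\sigma$ and finitely supported $p$,
\begin{equation}\label{eq:donald}
\sum_xp(x)D(\theta^x\Vert\sigma)=I(p)+D(\bar\theta_p\Vert\sigma)\geq I(p).
\end{equation}

\subsection{Infinite alphabets and the thermal memory cell}\label{sec:infinite}

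When types are unavailable, we let the reference state depend on the letter. The first step below is the perturbation argument of \cite{SW01}, stopped before the perturbation is sent to zero.

\begin{proposition}\label{prop:infinite}
Let $\mc{X}$ be an arbitrary set. Suppose that the environment states satisfy $\theta^x\leq Y$ for all $x$, where $K:=\Tr Y<\infty$. Then $\widetilde{\mc{C}}(\mc{E}_{\mc{X}})\leq\chi$.
\end{proposition}

\begin{proof}
We may assume that $\chi<\infty$. Fix $\delta\in(0,1)$, and choose $p$ with $I(p)\geq\chi-\delta^2$. The state $\sigma^x:=(1-\delta)\bar\theta_p+\delta\theta^x$ is the average state of the distribution $(1-\delta)p+\delta1_x$. The Holevo information of that distribution is at most $\chi$, so \eqref{eq:donald} gives
\begin{equation}
\chi\geq(1-\delta)\sum_yp(y)D(\theta^y\Vert\sigma^x)+\delta D(\theta^x\Vert\sigma^x)
\geq(1-\delta)(\chi-\delta^2)+\delta D(\theta^x\Vert\sigma^x).
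\end{equation}
Hence
\begin{equation}\label{eq:radius}
D(\theta^x\Vert\sigma^x)\leq\chi+\delta .
\end{equation}
Lemma~\ref{lem:letter} with $c=\delta$ and $s=\delta^2$ yields $\ln Q_s(\theta^x\Vert\sigma^x)\leq s(\chi+2\delta)$. Choose $\sigma_m=\bigotimes_i\sigma^{x_i(m)}$. Each of these states is dominated by $(\bar\theta_p+\delta Y)^{\otimes n}$, so we may take $N=(1+\delta K)^n\leq e^{n\delta K}$. Lemma~\ref{lem:holder} now gives
\begin{equation}
\ps^{1+s}\leq\exp\!\big(-ns[R-\chi-(K+2)\delta]\big),
\end{equation}
and $\delta$ can be arbitrarily small.
\end{proof}

Taking $Y=I$ covers every alphabet when $E$ is finite-dimensional. The thermal memory cell of \cite{DW19} has environment states $\theta^x=\sum_{j\geq0}x^j(x+1)^{-j-1}|j\rangle\langle j|$. If the noise parameter $x$ ranges over $[0,x_0]$, the proposition applies with $Y=\sum_{j\geq 0}(x_0/(x_0+1))^j|j\rangle\langle j|$ and $K=x_0+1$.

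\subsection{The sandwiched R\'enyi bound}

For the rest of this section, $\mc{X}$ is finite and $E$ is finite-dimensional. For $\alpha>1$, put $\beta=\alpha/(\alpha-1)$. The sandwiched R\'enyi information used in \cite[Proposition~4]{DW19} is
\begin{equation}\label{eq:sandwiched}
\widetilde I_\alpha=\max_p\min_\tau\frac1{\alpha-1}\ln\sum_xp(x)\Tr\left\{\big(\tau^{-\frac1{2\beta}}\theta^x\tau^{-\frac1{2\beta}}\big)^\alpha\right\}.
\end{equation}
Here $\tau$ ranges over states whose support contains that of $\bar\theta_p$, and inverses are taken on the support. For this bound we use H\"older's inequality for Schatten norms, as in \cite{CG24}. Types and repetition take the place of an additivity theorem.

\begin{proposition}\label{prop:sandwiched}
For a finite alphabet and a finite-dimensional environment, every protocol with $n$ calls and rate $R$ satisfies
\begin{equation}
\ps\leq\exp\!\Big(-n\big(1-\tfrac1\alpha\big)\big(R-\widetilde I_\alpha\big)\Big)\qquad\text{for all }\alpha>1 .
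\end{equation}
\end{proposition}

\begin{proof}
For each type $p$, fix a minimizer $\tau_p$ in \eqref{eq:sandwiched}. Put
\begin{equation}
\sigma_m=\tau_{p_m}^{\otimes n},\qquad
A_m=\sigma_m^{\frac1{2\beta}}\Gamma_m\sigma_m^{\frac1{2\beta}},\qquad
B_m=\sigma_m^{-\frac1{2\beta}}\rho_m\sigma_m^{-\frac1{2\beta}} .
\end{equation}
The quantity $\Tr B_m^\alpha$ is a product of $n$ single-letter traces. By the arithmetic--geometric mean inequality, it is at most $e^{n(\alpha-1)\widetilde I_\alpha}$.

Let $u$ be a unit eigenvector of $A_m$ with eigenvalue $t>0$. Then $t|u\rangle\langle u|\leq A_m\leq\sigma_m^{1/\beta}$, and so
\begin{equation}
t^{\beta-1}\leq\langle u|\sigma_m^{-1/\beta}|u\rangle^{1-\beta}\leq\langle u|\sigma_m^{1-1/\beta}|u\rangle .
\end{equation}
The first inequality is \eqref{eq:order}, and the second is Jensen's inequality for $y\mapsto y^{1-\beta}$. Multiplying by $t$ and summing over an eigenbasis gives $\Tr A_m^\beta\leq\Tr\{\Gamma_m\sigma_m\}$. As before, these terms sum to at most $(n+1)^{|\mc{X}|}$. Therefore
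\begin{align}
M\ps=\sum_m\Tr\{A_mB_m\}
&\leq\Big(\sum_m\Tr A_m^\beta\Big)^{1/\beta}\Big(\sum_m\Tr B_m^\alpha\Big)^{1/\alpha}\\
&\leq(n+1)^{|\mc{X}|/\beta}M^{1/\alpha}e^{n\widetilde I_\alpha/\beta}.
\end{align}
Divide by $M$, and remove the prefactor by repetition as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{The second-order bound}

Fix $\varepsilon\in(0,1)$ and let $z=\Phi^{-1}(\varepsilon)$, where $\Phi$ is the standard normal distribution function. Consider $V(\theta_{XE}\Vert\theta_X\otimes\theta_E)$ as $p$ ranges over the maximizers of $I(p)$. Let $V_\varepsilon$ be its minimum if $\varepsilon\leq1/2$, and its maximum otherwise.

The usual proofs treat codewords near the optimal distributions separately from the others \cite{TT15}. For finite alphabets, they use a quadratic decay estimate for $I(p)$ \cite{CT22,BHLSS26}. We avoid the case distinction by moving the reference state halfway toward the optimal average state, and we replace the decay estimate by linear programming duality.

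\begin{proposition}\label{prop:second}
For a finite alphabet and a finite-dimensional environment, every $(n,R,\varepsilon)$ protocol satisfies
\begin{equation}
R\leq\chi+\sqrt{\frac{V_\varepsilon}{n}}\,\Phi^{-1}(\varepsilon)+O\!\left(\frac{\ln n}{n}\right),
\end{equation}
provided that $V_\varepsilon>0$ or $\varepsilon\leq1/2$. In the remaining case, $R\leq\chi+O(n^{-2/3})$. The constants depend only on $\varepsilon$ and the environment states.
\end{proposition}

\begin{proof}
\emph{Reference states.} Let $\sigma_*$ be the average state of a maximizer of $I(p)$. Use that maximizer in \eqref{eq:radius} and let $\delta\to0$. Lower semicontinuity of $D$ gives $g(x):=\chi-D(\theta^x\Vert\sigma_*)\geq0$ for all $x$. In particular, we may restrict $E$ to the support of $\sigma_*$. By \eqref{eq:donald},
\begin{equation}\label{eq:deficit}
\Delta_p:=\chi-I(p)=D(\bar\theta_p\Vert\sigma_*)+\sum_xp(x)g(x).
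\end{equation}
Pinsker's inequality $\Vert\rho-\sigma\Vert_1^2\leq2D(\rho\Vert\sigma)$ and $\Delta_p\leq\chi$ then imply, uniformly in $p$, that
\begin{equation}\label{eq:close}
\Vert\bar\theta_p-\sigma_*\Vert_1+\sum_xp(x)g(x)=O\big(\sqrt{\Delta_p}\big).
\end{equation}
Set $\tau_p=\frac12(\bar\theta_p+\sigma_*)$ and $\sigma_m=\tau_{p_m}^{\otimes n}$, so that again $\sum_m\Tr\{\Gamma_m\sigma_m\}\leq N:=(n+1)^{|\mc{X}|}$. Let $Z_m$ be the variable of Section~\ref{sec:prelim} for the pair $(\rho_m,\sigma_m)$.

\emph{Mean and variance.} Write $p=p_m$. By \eqref{eq:donald}, convexity of $D$ in its second argument, and \eqref{eq:deficit},
\begin{equation}\label{eq:mean}
\tfrac1n\E Z_m=I(p)+D(\bar\theta_p\Vert\tau_p)\leq I(p)+\tfrac12D(\bar\theta_p\Vert\sigma_*)\leq\chi-\tfrac12\Delta_p .
\end{equation}
The variance of $Z_m$ is $nW_p$, where $W_p:=\sum_xp(x)V(\theta^x\Vert\tau_p)$. Put $v(x)=V(\theta^x\Vert\sigma_*)$. The map $\tau\mapsto V(\theta^x\Vert\tau)$ is smooth on positive definite matrices, and hence Lipschitz on the compact convex set of states $\tau\geq\sigma_*/2$. By \eqref{eq:close}, $W_p=\sum_xp(x)v(x)+O(\sqrt{\Delta_p})$.

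By \eqref{eq:deficit}, the maximizers of $I$ are exactly the vectors $q\geq0$ with $\sum_xq(x)\theta^x=\sigma_*$ and $\sum_xq(x)g(x)=0$. For such $q$, we have $V(\theta_{XE}\Vert\theta_X\otimes\theta_E)=\sum_xq(x)v(x)$, since $D(\theta^x\Vert\sigma_*)=\chi$ on the support of $q$. Thus $zV_\varepsilon$ is the maximum of $z\sum_xq(x)v(x)$ under these linear constraints. Duality provides a Hermitian operator $A$ and a real number $\kappa$ such that
\begin{equation}
zv(x)\leq zV_\varepsilon+\Tr\{A(\theta^x-\sigma_*)\}+\kappa g(x)\qquad\text{for all }x .
\end{equation}
Averaging over $p$ and using \eqref{eq:close}, we find that
\begin{equation}\label{eq:variance}
z(W_p-V_\varepsilon)\leq O\big(\sqrt{\Delta_p}\big).
\end{equation}

\emph{A quantile of $Z_m$.} Because $\tau_p\geq\sigma_*/2$, the $n$ independent summands of $Z_m$ lie within a constant $L>0$ of their means. Put $w_m=\sqrt{nW_p}\leq L\sqrt n$. We claim that, for a constant $C$ and all $n\geq16/(1-\varepsilon)^2$,
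\begin{equation}\label{eq:quantile}
\Pr\{Z_m\leq\E Z_m+zw_m+C\}\geq\varepsilon+n^{-1/2}.
\end{equation}
If $w_m<24L/(1-\varepsilon)$, this follows from Chebyshev's inequality. Otherwise we use the Berry--Esseen theorem \cite[Section~XVI.5]{Fel71}, by which the distribution function of $(Z_m-\E Z_m)/w_m$ is within $6L/w_m$ of $\Phi$. The number $\varepsilon'=\varepsilon+n^{-1/2}+6L/w_m$ lies in $[\varepsilon,(1+\varepsilon)/2]$, where $\Phi^{-1}$ is Lipschitz. Hence $w_m\Phi^{-1}(\varepsilon')\leq zw_m+O(1)$, which proves \eqref{eq:quantile}.

\emph{Bounding the code size.} We use a threshold form of Lemma~\ref{lem:holder}, similar to bounds in \cite{Li14,BHLSS26}. Split the first sum in \eqref{eq:three} according to whether $\lambda_a>e^\gamma\mu_b$. Where this holds, use $t_{ab}c_{ab}\leq\frac12(t_{ab}^2+c_{ab}^2)$. Elsewhere, use $\lambda_a\leq\sqrt{e^\gamma\mu_b\lambda_a}$ and the Cauchy--Schwarz inequality. This gives
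\begin{equation}
\Tr\{\Gamma_m\rho_m\}\leq\tfrac12\Tr\{\Gamma_m\rho_m\}+\tfrac12\Pr\{Z_m>\gamma\}+\sqrt{e^\gamma\Tr\{\Gamma_m\sigma_m\}} .
\end{equation}
Averaging over $m$ and using concavity of the square root, we get
\begin{equation}
1-\varepsilon\leq\max_m\Pr\{Z_m>\gamma\}+2\sqrt{e^\gamma N/M}.
\end{equation}
Choose $\gamma=\max_m(\E Z_m+zw_m)+C$. Then \eqref{eq:quantile} yields $M\leq4nNe^\gamma$, and so by \eqref{eq:mean},
\begin{equation}\label{eq:final}
\ln M\leq n\chi+z\sqrt{nV_\varepsilon}+\max_p\left[z\sqrt n\big(\sqrt{W_p}-\sqrt{V_\varepsilon}\big)-\tfrac n2\Delta_p\right]+O(\ln n).
\end{equation}

If $V_\varepsilon>0$, divide \eqref{eq:variance} by $\sqrt{W_p}+\sqrt{V_\varepsilon}$. The bracket in \eqref{eq:final} is then at most $O(\sqrt{n\Delta_p})-n\Delta_p/2$, which is bounded above by a constant. If $V_\varepsilon=0$ and $z\leq0$, the bracket is nonpositive. If $V_\varepsilon=0$ and $z>0$, then \eqref{eq:variance} bounds it by $O(\sqrt n\,\Delta_p^{1/4})-n\Delta_p/2\leq O(n^{1/3})$.
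\end{proof}

\begin{remark}
The exceptional case is not mentioned in \cite[Proposition~3]{DW19}, but it cannot be omitted. There is a classical channel with zero dispersion for which the optimal $\ln M$ exceeds $n\chi$ by order $n^{1/3}$ when $\varepsilon>1/2$; see \cite[Theorem~51]{Pol10} and \cite[Remark~6]{TT15}. It becomes an environment-parametrized cell if the $\theta^x$ are its output distributions and $\mc{F}$ discards the probe and outputs the environment.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have derived the strong converse of Das and Wilde from two scalar estimates and a count of types. The only properties of operators that entered were $\Gamma^2\leq\Gamma$ for a measurement operator and the fact that a mixture dominates each of its weighted components. The resulting bound holds for finite alphabets, for arbitrary adaptive readers, and for environments of any dimension. In finite dimension, other reference states recover the sandwiched R\'enyi and second-order bounds.

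The environment parametrization was used only to reach the product states in \eqref{eq:reduction}. It would be interesting to find a similarly elementary strong converse that follows an adaptive reader one call at a time, and so applies to memory cells for which no good environment states are known.

\end{document}
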